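# Jackknife+-after-Bootstrap with a Fixed Number of Bags: Exact Coverage, Limits, and Small-Bag Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The jackknife+-after-bootstrap turns the out-of-bag predictions of an ensemble into a prediction interval without refitting. Its assumption-free $1-2\alpha$ guarantee has required the number of bags to be drawn from a particular binomial distribution, although in practice that number is fixed. We prove the guarantee for every fixed number of bags, with no error term, for the ordinary bootstrap and for subsamples containing more than half of the data. The base learner, aggregation rule and score are arbitrary, and the resulting miscoverage bound is sharp.

A condition on bag size is necessary. With small subsamples, miscoverage under exchangeability can exceed any constant multiple of $\alpha$. For $B$ subsamples of size $m$ from $n$ observations, we bound the excess over $2\alpha$ by $O(\log(nB)/m)$ and construct examples with excess $\Omega(1/m)$.

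The exact guarantee comes from replacing a joint coupling of resampling experiments by a positive semidefinite matrix built from Kneser graphs.

## 1 Introduction

Each training point is absent from about a third of the bags of a bootstrap ensemble. The ensemble therefore supplies leave-one-out predictions at no extra cost, and these can be used in the jackknife+. With a fixed number of bags, however, the test point is absent from all of them, which breaks the symmetry behind the usual coverage proof. This leaves three questions. Does the guarantee survive? Does the answer depend on the bag size? If it can fail, how much coverage is lost?

**Related work.** Cross-conformal prediction is due to Vovk (2015). Barber et al. (2021) introduced the jackknife+ and proved $1-2\alpha$ coverage by counting losses in a tournament among the $n+1$ observations. Later work refines leave-one-out and $K$-fold methods through $p$-value merging and $p^*$-values (Gasparin and Ramdas, 2025; arXiv:2612.13491).

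Johansson et al. (2014) calibrated random forests with out-of-bag residuals. Kim, Xu and Barber (2020) introduced the jackknife+-after-bootstrap. They proved $1-2\alpha$ coverage when the number of bags has law $\mathrm{Binomial}(\widetilde B,\theta)$, where $\theta$ is the probability that a bag drawn from $n+1$ points omits a given point. Gupta et al. (2022) use the same randomization for nested sets and quantile forests.

For a fixed number of bags, Kim et al. assume a stable aggregation rule and widen the interval. Soloff et al. (2024) establish stability for averages of bounded predictions, but a coverage argument based on stability still needs widening or distributional regularity. We know of no earlier assumption-free $1-2\alpha$ guarantee for the unmodified method.

We use the tournament count of Barber et al. and the idea of Kim et al. of regarding bags as subsets of all $n+1$ points. The matrix attached to the Kneser graph, and the use of its tensor powers, come from Lovász (1979). Our contribution is to show that this matrix can stand in for the coupling that a random number of bags provides.

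**Contributions.** For the ordinary bootstrap and for subsamples of size greater than $n/2$, we prove that miscoverage is at most
$$\frac{2\lfloor\alpha(n+1)\rfloor-1}{n+1}<2\alpha$$
for every fixed number of bags. No smaller bound holds for all ensemble sizes.

For small bags, we show that the guarantee is false. We then give a simple modification that restores it, and a bound for the unmodified method that is tight up to a logarithmic factor.

Section 2 proves exact coverage and tightness. Section 3 gives the counterexamples, Section 4 treats arbitrary bag sizes, and Section 5 concludes.

## 2 Exact coverage with a fixed number of bags

### 2.1 Setup and out-of-bag construction

Let $n\ge2$ and $N=n+1$. The observations $Z_i=(X_i,Y_i)$, $i\in[N]$, are exchangeable, and $Z_N$ is the test point. Fix $\alpha\in[1/N,1)$ and put
$$a=\lfloor\alpha N\rfloor-1 .$$
For smaller $\alpha$ the method returns the whole response space. Logarithms are natural unless a base is shown.

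A *bag* is a nonempty random finite sequence of indices in $[n]$ whose law is invariant under relabeling of $[n]$. Its *support* is its set of distinct indices. The bags $S_1,\dots,S_B$ are independent of each other and of the data, and $B$ is fixed.

> **Algorithm 1. Out-of-bag cross-conformal prediction**
>
> 1. For each $b\le B$, fit a model $M_b$ to $(Z_i)_{i\in S_b}$.
> 2. For each $j\le n$, form the list whose slot $b$ holds $M_b$ if $j\notin S_b$, and is blank otherwise.
> 3. Apply one fixed rule to each list to obtain a real-valued score function $\sigma_j$.
> 4. Return $\widehat C(x)=\{y:\ \#\{j\le n:\sigma_j(Z_j)\ge\sigma_j(x,y)\}>a\}$.

The maps in steps 1 and 3 need only be measurable. They may depend on the slot numbers, on the order within a bag, and on a seed drawn once, independently of the data and bags.

In regression, the $j$th list is aggregated into a predictor $\widehat\mu_j$. Put $R_j=|Y_j-\widehat\mu_j(X_j)|$. The jackknife+-after-bootstrap interval is
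$$\widehat J(x)=\Big[\{\widehat\mu_j(x)-R_j\}_{(a+1)},\ \{\widehat\mu_j(x)+R_j\}_{(n-a)}\Big],\tag{2.1}$$
where the subscript $(k)$ denotes the $k$th smallest of the $n$ values. If $y\notin\widehat J(x)$, then $|y-\widehat\mu_j(x)|>R_j$ for at least $n-a$ indices. Hence $\widehat C(x)\subseteq\widehat J(x)$ for the absolute residual score. We state guarantees for $\widehat C$ and counterexamples for $\widehat J$, so that each result applies to both.

Let $w_b(d)$ be the probability that the support of $S_b$ equals a given $d$-subset of $[n]$. The only condition we need on the resampling law is
$$w_b(d)\le w_b(N-d)\qquad\text{for all }b\text{ and }1\le d<N/2.\tag{2.2}$$

### 2.2 Finite-sample validity

**Lemma 2.1.** *Condition (2.2) holds when each bag consists of $m>n/2$ uniform draws without replacement, or of $m\ge n$ uniform draws with replacement. In particular, it holds for the ordinary bootstrap.*

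The proof is in Appendix A.

**Theorem 2.2.** *Under (2.2), for every fixed $B\ge1$,*
$$\mathbb P\{Y_N\notin\widehat C(X_N)\}\le\frac{2a+1}{N}<2\alpha .$$

**Reduction to a finite problem.** For $u\in[N]$, let *run $u$* be the experiment in which $Z_u$ is the test point and the bags are drawn from $[N]\setminus\{u\}$. By exchangeability, all $N$ runs have the same miscoverage probability.

Let $O_b\ni u$ be the complement in $[N]$ of the support of bag $b$. By invariance under relabeling, the law of the sequence $S_b$ given $O_b$ is the same for all $u\in O_b$. We may therefore draw in advance one sequence for each $b$ and each possible value of $O_b$, and use it in every run. Condition on these sequences, the seed and the data.

The remaining randomness in run $u$ is $\mathbf O=(O_1,\dots,O_B)$. It takes values in $\Omega_u=\{\mathbf O:u\in O_b\text{ for all }b\}$ and has law
$$P_u(\mathbf O)=\prod_b\nu_b(O_b),\qquad \nu_b(O)=w_b(N-|O|).$$
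Write $\mathbb E_u$ for expectation under $P_u$.

The *view* $V_j(\mathbf O)$ is the list whose slot $b$ holds $O_b$ if $j\in O_b$, and is blank otherwise. A view $V$ determines a score function $\sigma_V$ through a map that depends on neither $u$ nor $j$. Define
$$A_{uj}(V)=\mathbf 1\{\sigma_V(Z_j)\ge\sigma_V(Z_u)\},\qquad
F_u(\mathbf O)=\mathbf 1\Big\{\sum_{j\ne u}A_{uj}(V_j(\mathbf O))\le a\Big\}\quad(\mathbf O\in\Omega_u),$$
and set $t=\sum_u\mathbb E_uF_u$. Since $F_u$ indicates miscoverage in run $u$, the miscoverage probability is $\mathbb E[t]/N$. The definitions also give
$$A_{uj}(V)+A_{ju}(V)\ge1,\qquad \sum_u\sum_{j\ne u}\mathbb E_u\big[F_u\,A_{uj}(V_j)\big]\le at.\tag{2.3}$$

To apply the tournament argument, we would like to couple the runs so that the view of $j$ in run $u$ always equals the view of $u$ in run $j$. If $|O_b|$ were a fixed divisor of $N$, we could randomly partition $[N]$ into blocks of that size and give each run the block containing its test point. Two runs would then either share bag $b$ or both see a blank in slot $b$.

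For the bootstrap, $|O_b|$ is close to $N/e$, so this construction is unavailable. The next lemma retains the properties of it that the proof uses.

**Lemma 2.3.** *Let $\nu=\nu_b$ for a bag satisfying (2.2). There is a symmetric matrix $\Gamma$, indexed by the nonempty proper subsets of $[N]$, such that:*

1. *its entries are nonnegative, and $\Gamma(O,O')=0$ unless $O=O'$ or $O\cap O'=\varnothing$;*
2. *$\sum_{O'\ni j}\Gamma(O,O')=\nu(O)$ for every $O$ and every $j\in[N]$;*
3. *$\Gamma$ is positive semidefinite.*

*Proof.* For $k\le N/2$, let $G_k$ be the adjacency matrix of the Kneser graph, in which two $k$-subsets of $[N]$ are adjacent when they are disjoint. Its eigenvalues are $(-1)^i\binom{N-k-i}{k-i}$ for $0\le i\le k$ (Lovász, 1979). The least of these is $-\binom{N-k-1}{k-1}$, so
$$\Gamma^{(k)}=I+\binom{N-k-1}{k-1}^{-1}G_k$$
is positive semidefinite. If $j\notin O$, exactly $\binom{N-k-1}{k-1}$ neighbors of $O$ contain $j$. If $j\in O$, none does. Thus $\Gamma^{(k)}$, extended by zero, has properties 1–3 with $\nu$ replaced by $\mathbf 1\{|O|=k\}$.

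For $N/2<k<N$, put $\Gamma^{(k)}(O,O')=1$ when $|O|\in\{k,N-k\}$ and $O'\in\{O,O^c\}$, and put zero elsewhere. The nonzero part is a direct sum of $2\times2$ all-ones matrices. It has properties 1–3 with $\nu$ replaced by $\mathbf 1\{|O|\in\{k,N-k\}\}$.

Write $\nu^{(k)}$ for the value of $\nu$ on $k$-sets, and take
$$\Gamma=\sum_{k\ge N/2}\nu^{(k)}\Gamma^{(k)}+\sum_{k<N/2}\big(\nu^{(k)}-\nu^{(N-k)}\big)\Gamma^{(k)}.$$
The coefficients are nonnegative by (2.2), which gives properties 1 and 3. Property 2 follows by linearity. ∎

*Proof of Theorem 2.2.* Let $\Gamma_b$ be the matrix of Lemma 2.3 for bag $b$, and define
$$\langle f,g\rangle=\sum_{\mathbf O,\mathbf O'}f(\mathbf O)\,g(\mathbf O')\prod_b\Gamma_b(O_b,O_b').$$
This form is positive semidefinite, because its matrix is a tensor product of positive semidefinite matrices. Extend $F_u$ by zero outside $\Omega_u$, and let $e=\mathbf 1_{\Omega_1}$. Properties 1 and 2 give
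$$\langle e,e\rangle=1,\qquad\langle F_u,e\rangle=\langle F_u,F_u\rangle=\mathbb E_uF_u.\tag{2.4}$$

Fix $u\ne j$. The weights $\prod_b\Gamma_b(O_b,O_b')$ on $\Omega_u\times\Omega_j$ are nonnegative and have marginals $P_u$ and $P_j$. On their support, each pair $O_b,O_b'$ is equal or disjoint. In the first case, the common set contains both $u$ and $j$. In the second, $j\notin O_b$ and $u\notin O_b'$.

Hence $V_j(\mathbf O)=V_u(\mathbf O')$ on the support. There, the first part of (2.3) implies
$$F_u(\mathbf O)F_j(\mathbf O')\le F_u(\mathbf O)A_{uj}(V_j(\mathbf O))+F_j(\mathbf O')A_{ju}(V_u(\mathbf O')).$$
Summing against the weights gives
$$\langle F_u,F_j\rangle\le\mathbb E_u[F_uA_{uj}(V_j)]+\mathbb E_j[F_jA_{ju}(V_u)].$$
Cauchy–Schwarz, (2.3) and (2.4) now yield
$$t^2=\Big\langle\sum_uF_u,e\Big\rangle^2\le\Big\langle\sum_uF_u,\sum_uF_u\Big\rangle\le t+2at.$$
Therefore $t\le2a+1$. ∎

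### 2.3 Finite-sample tightness

Call an ensemble *symmetric* if every bag uses the same permutation-invariant base learner, and $\widehat\mu_j(x)$ is a function of the multiset of out-of-bag predictions at $x$. This is the setting of Kim et al.

**Proposition 2.4.** *Suppose the bags are identically distributed, a bag omits some index with positive probability, and $2a+1\le N$. There are exchangeable data and a symmetric ensemble for which*
$$\liminf_{B\to\infty}\mathbb P\{Y_N\notin\widehat J(X_N)\}\ge\frac{2a+1}N .$$

The proof, in Appendix B.1, adapts the regular-tournament example for leave-one-out methods (Vovk, 2015; Barber et al., 2021).

**Remark 2.5.** Theorem 2.2 averages over the data and the bags. By conditioning, it also covers any number of bags chosen independently of both. It does not cover stopping rules that inspect the out-of-bag errors.

## 3 The small-bag barrier

With a binomial number of bags, the guarantee of Kim et al. holds for every bag size. With a fixed number it does not. The reason is that the aggregation rule can count the blanks in a list, and so learns how many bags contain the held-out point.

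In this section the bags are uniform subsamples of size $m$.

**Proposition 3.1.** *Let $\ell$ be an integer with $3\le\ell\le N$ and $100\ell^6(m-1)\le n-1$. For every sufficiently large $B$, there are exchangeable data and a symmetric ensemble such that, at $\alpha=1/N$,*
$$\mathbb P\{Y_N\notin\widehat J(X_N)\}\ge\frac{3\ell}8\,\alpha .$$

Taking $\ell=6$ refutes the $1-2\alpha$ guarantee for all $m\le cn$, where $c>0$ is an absolute constant. As $m/n\to0$, no other constant can replace $2$. For $m=1$ we may take $\ell=N$, so miscoverage is at least $3/8$ at every level $\alpha\ge1/N$.

The next result concerns the additive loss.

**Proposition 3.2.** *Let $m\le n/512$, $B\ge(2n/m)\log n$, and $\alpha=\lfloor n/(512m)\rfloor/N$. There are exchangeable data and an ensemble, symmetric except that each base learner knows its slot number, for which*
$$\mathbb P\{Y_N\notin\widehat J(X_N)\}\ge3\alpha\ge2\alpha+\frac1{2048\,m}.$$

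Both propositions are proved in Appendix B.2.

**Remark 3.3.** These examples use a randomly ordered finite population. They show what cannot be deduced from exchangeability, and make no claim about the worst case for i.i.d. data.

## 4 Bags of arbitrary size

### 4.1 Exact coverage by padding

Small bags can be used with an exact guarantee if each model is withheld from some additional lists.

**Corollary 4.1.** *Start with bags of any fixed length $m$. Append uniformly chosen new indices to each bag until its support has at least $N/2$ elements. Fit each model on the first $m$ entries only, and use the padded bags in step 2 of Algorithm 1. Then miscoverage is at most $(2a+1)/N$ for every fixed $B$.*

*Proof.* The padded bags are invariant under relabeling and have $w_b(d)=0$ for $d<N/2$. Apply Theorem 2.2. ∎

### 4.2 The unmodified method

**Theorem 4.2.** *For arbitrary bags as in Section 2.1, let $m_{\min}$ be the smallest of their $B$ support sizes. Then*
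$$\mathbb P\{Y_N\notin\widehat C(X_N)\}\le\frac{2a+1}N+300\log(2nB)\,\mathbb E\!\left[\frac1{m_{\min}}\right].$$

Use the reduction of Section 2.2, and condition also on the support sizes $m_1,\dots,m_B$. Their law is the same in every run. Write $m=\min_bm_b$. A bag with $m_b=n$ is blank in every view and can be dropped. Under $P_u$, the remaining supports are independent uniform $m_b$-subsets of $[N]\setminus\{u\}$.

For $j\ne u$, define two orthogonal projections on functions of a single bag. Let $T_j$ be conditional expectation given that bag's slot in $V_j$. Let $Q_j$ be the projection onto the centered indicator that the bag contains $j$. The range of $Q_j$ lies in that of $T_j$, so
$$\Pi_j=\bigotimes_bT_j-\bigotimes_b(T_j-Q_j)$$
is an orthogonal projection on $L^2(P_u)$.

**Lemma 4.3.** *With $K=300(n/m)\log(2nB)$, every $F\in L^2(P_u)$ satisfies*
$$\sum_{j\ne u}\|\Pi_jF\|^2\le K\|F\|^2 .$$

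The proof is in Appendix C.

*Proof of Theorem 4.2.* First consider a single bag $b$. Give each subset of $[N]$ of size $N-m_b$ the weight $\nu=\binom n{m_b}^{-1}$. The map
$$\iota_uf=\big(\mathbb E_uf,\ (f-\mathbb E_uf)\mathbf 1\{u\in O\}\big)$$
embeds the functions of this bag in run $u$ isometrically into $\mathbb R\oplus L^2(\nu)$, a space that does not depend on $u$.

Fix $u\ne j$ and put $p=1-m_b/n$. The slot of $V_j$ in run $u$ and the slot of $V_u$ in run $j$ have the same law: each set containing $u$ and $j$ has probability $\nu$, and the blank has probability $1-p$. Let $Q$ be the projection onto the centered indicator of the blank in the corresponding $L^2$ space.

For a function $f$ in run $u$ and a function $g$ in run $j$, let $\bar f,\bar g$ be their conditional expectations given these slots. We claim that
$$\langle\iota_uf,\iota_jg\rangle=\langle\bar f,(I-pQ)\bar g\rangle.\tag{4.1}$$
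This is immediate if either function is constant. If both are centered, let $f_*,g_*$ be the values of $\bar f,\bar g$ at the blank. Then
$$\langle\bar f,\bar g\rangle=\langle\iota_uf,\iota_jg\rangle+(1-p)f_*g_*,\qquad
\langle\bar f,Q\bar g\rangle=\frac{1-p}p\,f_*g_*,$$
which proves (4.1).

Now take tensor products over the bags, still writing $\iota_u$ for the resulting isometry. Put $g_{uj}=\mathbb E_u[F_u\mid V_j]$ and $\Delta=I-\bigotimes_b(I-p_bQ)$, where $p_b=1-m_b/n$. Then
$$0\preceq\Delta\preceq I-\bigotimes_b(I-Q).$$
The projection on the right maps $g_{uj}$ to a function of norm $\|\Pi_jF_u\|$. Hence (4.1) gives
$$\begin{aligned}
\langle\iota_uF_u,\iota_jF_j\rangle&=\langle g_{uj},g_{ju}\rangle-\langle g_{uj},\Delta g_{ju}\rangle\\
&\le\langle g_{uj},g_{ju}\rangle+\tfrac12\|\Pi_jF_u\|^2+\tfrac12\|\Pi_uF_j\|^2 .
\end{aligned}$$

The functions $g_{uj}$ take values in $[0,1]$, so $g_{uj}g_{ju}\le g_{uj}A_{uj}+g_{ju}A_{ju}$. By (2.3), the terms $\langle g_{uj},g_{ju}\rangle$ sum to at most $2at$ over ordered pairs. By Lemma 4.3, the other terms sum to at most $Kt$.

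Finally, the coordinate of $\sum_u\iota_uF_u$ in $\bigotimes_b\mathbb R$ equals $t$. Thus
$$t^2\le\Big\|\sum_u\iota_uF_u\Big\|^2\le(1+2a+K)\,t .$$
So $t\le2a+1+K$. Divide by $N$ and average over the conditioning. ∎

**Interpretation and limitations.** At $B=\lceil(2n/m)\log n\rceil$, Proposition 3.2 and Theorem 4.2 determine the worst-case excess over $2\alpha$, taken over all levels, to within a factor $O(\log n)$. The constants are not optimized, and Theorem 4.2 is uninformative when $B$ is exponential in $m$. For subsamples with $cn<m\le n/2$, it bounds the excess by $O(\log(nB)/n)$, but we do not decide whether the excess is zero. Exact validity for fewer than $n$ draws with replacement is also left open.

## 5 Conclusion

The jackknife+-after-bootstrap has $1-2\alpha$ coverage in the form in which it is normally run, with ordinary bootstrap samples and a fixed ensemble size. Neither a random number of bags nor a stability assumption is needed, and the same is true for subsamples of more than half of the data. For small bags, fixing the ensemble size can reduce coverage. The loss is at most inversely proportional to the bag size, up to a logarithm, and padding removes it.

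---

**Appendix organization.** Appendix A verifies the resampling condition, Appendix B constructs the lower-bound examples, and Appendix C proves the projection bound.

## A Proof of Lemma 2.1

Without replacement, $m>n/2$ means $m\ge N/2$, so $w_b(d)=0$ for $d<N/2$.

With replacement, $w_b(d)=s(m,d)/n^m$, where $s(m,d)$ counts the ordered partitions of $[m]$ into $d$ nonempty blocks. Write each block in increasing order and concatenate the blocks. This gives a permutation $\pi$ of $[m]$ together with a choice of $m-d$ of its ascents, namely the gaps inside blocks. The correspondence is a bijection, and yields the classical identity
$$s(m,d)=\sum_\pi\binom{\operatorname{asc}(\pi)}{m-d}.$$

Let $1\le d<N/2$, and put $r=m-d$ and $r'=m-(N-d)$. Since $m\ge n$, we have $0\le r'<r$ and
$$r+r'=2m-N\ge m-1\ge\operatorname{asc}(\pi).$$
Thus $r'$ lies between $\operatorname{asc}(\pi)-r$ and $r$. Symmetry and unimodality of binomial coefficients give $\binom{\operatorname{asc}(\pi)}r\le\binom{\operatorname{asc}(\pi)}{r'}$. Summing over $\pi$ proves $s(m,d)\le s(m,N-d)$. ∎

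## B Tightness and small-bag examples

All three examples use the following construction. The data are a uniformly random ordering of $(1,0),\dots,(N,0)$, and we name each point by its feature.

At $x$, a base learner predicts an integer encoding $x$ and the set of features in its bag. From a nonempty multiset of such predictions, the aggregation rule recovers $x$ and the multiset of supports in the list. Since $B$ is fixed, it also knows the number of blanks.

Fix $L=\{1,\dots,\ell\}$. The rule outputs $0$ if its input is empty or $x\notin L$. If exactly two points of $L$ occur in none of the listed supports, it names one of them the *winner*, as specified below, and outputs $2$ at that point. In all other cases it outputs $1$.

All responses are zero and all predictions are nonnegative. The lower endpoint of (2.1) is therefore positive whenever at most $a$ training points satisfy $\widehat\mu_j(X_j)\ge\widehat\mu_j(X_N)$.

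Condition on the test feature being $u\in L$. Call the bags *revealing* if every training point is absent from some bag and, for all distinct $i,j\in L\setminus\{u\}$, some bag contains $i$ but not $j$. When the bags are revealing:

- no training point outside $L$ contributes to the count;
- the missing pair in the list of $j\in L\setminus\{u\}$ is $\{u,j\}$, and $j$ contributes exactly when it wins.

The interval then misses whenever $u$ loses at most $a$ of its $\ell-1$ contests.

### B.1 Proof of Proposition 2.4

Take $\ell=2a+1$, and let $i$ beat $j$ when $i-j\bmod\ell$ lies in $\{1,\dots,a\}$. Every point of $L$ loses exactly $a$ contests. The test feature lies in $L$ with probability $\ell/N$, and the bags are revealing with probability tending to one as $B\to\infty$. ∎

### B.2 Proofs of Propositions 3.1 and 3.2

**A parity rule.** A bag is *pure for $j$* if its support meets $L$ exactly in $\{j\}$. For $j\in L\setminus\{u\}$, a bag containing $j$ is impure with conditional probability at most
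$$\varepsilon=\frac{\ell(m-1)}{n-1}\le\frac{\ell m}n .$$

We will assign each $j\in L\setminus\{u\}$ a numerical *priority* determined by its pure bags. The list of $j$ contains all pure bags of the other points, so it determines their priorities. It also provides an estimate of the priority of $j$, computed from the blanks.

When exactly two points $v,v'$ of $L$ are missing, the rule sorts the other $\ell-2$ points together with a placeholder that has the estimated priority. Ties are broken in any fixed way. Write $v$, followed by the sorted sequence with $v'$ in the placeholder. This is a permutation of $L$, and exchanging $v$ with $v'$ reverses its sign. The winner is the point that makes the permutation even when written first.

The *true arrangement* is $u$ followed by $L\setminus\{u\}$ in order of priority. If it is even, then $u$ wins every contest in which the placeholder is correctly positioned.

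Suppose that $\mathcal G$ is an event, invariant under permutations of $L\setminus\{u\}$, on which the bags are revealing, the priorities are distinct, and at most $a$ placeholders are misplaced. Exchanging two points of $L\setminus\{u\}$ preserves the law of the bags and reverses the sign of the true arrangement. So that arrangement is even with probability $1/2$ given $\mathcal G$. If $\mathbb P(\mathcal G)\ge3/4$ for each $u\in L$, it follows that
$$\mathbb P\{Y_N\notin\widehat J(X_N)\}\ge\frac{3\ell}{8N}.\tag{B.1}$$

*Proof of Proposition 3.1.* Here $a=0$ and $\varepsilon\le1/(100\ell^5)$. Let $q_0$ be the probability that a bag is pure for $j$, and $q_1$ the probability that it contains $j$ and is impure. Then $q_1/q_0\le2\varepsilon$.

Take the priority $c_j$ to be the number of bags pure for $j$. Take its estimate $\widehat c_j$ to be the number of blanks minus $Bq_1$. Neither quantity uses slot numbers, so the ensemble is symmetric.

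Put $\eta=1/(2\ell^2)$ and $h=\eta\sqrt{Bq_0}$. Let $\mathcal G$ be the event that the bags are revealing and, for all distinct $i,j\in L\setminus\{u\}$,
$$|c_i-c_j|>h,\qquad|\widehat c_j-c_j|\le h .$$
No placeholder is misplaced on $\mathcal G$.

As $B\to\infty$, $(c_i-c_j)/\sqrt{Bq_0}$ converges in law to $\mathcal N(0,2)$. The probability that some inequality of the first kind fails therefore has limit superior at most
$$\frac{\ell^2}2\cdot\frac\eta{\sqrt\pi}<\frac17 .$$
The error $\widehat c_j-c_j$ is a centered binomial variable with variance at most $Bq_1$. By Chebyshev's inequality, some inequality of the second kind fails with probability at most
$$\frac{\ell q_1}{\eta^2q_0}\le8\ell^5\varepsilon\le0.08 .$$
The bags are revealing with probability tending to one. Thus $\mathbb P(\mathcal G)\ge3/4$ for large $B$, and (B.1) applies. ∎

*Proof of Proposition 3.2.* Put $r=\lfloor n/(512m)\rfloor$ and $\ell=8r$. Then $a=r-1$, $\ell\le n/64$ and $\varepsilon\le1/64$. Each base learner now includes its slot number in its encoded prediction.

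The priority of $j$ is the first slot whose bag is pure for $j$. Its estimate is the first blank slot in the list of $j$. Use $B+1$ when there is no such slot. Call $j$ *misled* if the first bag containing it is impure. The expected number of misled points is at most $\ell\varepsilon\le r/8$, so $r$ or more are misled with probability at most $1/8$.

A bag is pure for $j$ with probability at least $m/(2n)$. Hence some point of $L\setminus\{u\}$ has no pure bag with probability at most $\ell e^{-Bm/(2n)}\le1/64$. Some training point lies in every bag with probability at most $n\,512^{-B}\le1/64$.

Let $\mathcal G$ be the event that none of these three failures occurs. It has all the required properties, and $\mathbb P(\mathcal G)\ge3/4$. By (B.1), miscoverage is at least $3r/N=3\alpha$. Finally, $r\ge n/(1024m)$ and $N\le2n$ give $\alpha\ge1/(2048m)$. ∎

## C Proof of Lemma 4.3

Identify $[N]\setminus\{u\}$ with $[n]$, and put
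$$D=\lfloor\log_2B\rfloor+1,\qquad\lambda=\frac m{4n}.$$
If $D>m/2$, then $K\ge n$ and the lemma is immediate. We therefore assume $D\le m/2$.

### C.1 One bag

Let $\mathcal H$ be the $L^2$ space of a uniform $k$-subset $S$ of $[n]$, where $m\le k\le n-1$. Write $x_i=\mathbf 1\{i\in S\}$. We use two standard facts about representations of the symmetric group: Young's rule and the branching rule (Sagan, 2001; see Filmus, 2016, for the polynomial description).

1. There is an orthogonal decomposition $\mathcal H=\bigoplus_{d=0}^{\min(k,n-k)}\mathcal H_d$. The space $\mathcal H_d$ is irreducible of shape $(n-d,d)$ and has dimension $\binom nd-\binom n{d-1}$. It is spanned by the products $\prod_{r=1}^d(x_{i_r}-x_{i_r'})$ with $2d$ distinct indices.
2. Under the stabilizer of $j$, the space $\mathcal H_d$ splits orthogonally as $\mathcal H_d^0\oplus\mathcal H_d^1$. The summands are irreducible of shapes $(n-1-d,d)$ and $(n-d,d-1)$, and a summand is absent if its shape is not a partition. The first is spanned by the products that do not involve $j$.

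Let $R_{j,d}$ be the projection onto $\mathcal H_d^1$. The sum $\sum_jR_{j,d}$ is self-adjoint and commutes with all permutations, so it is scalar on $\mathcal H_d$. Taking traces shows that the scalar is
$$\frac{n\dim\mathcal H_d^1}{\dim\mathcal H_d}=d\,\frac{n-2d+2}{n-2d+1}\le2d.\tag{C.1}$$
Also, $R_{j,1}=Q_j$.

We next describe the range of $T_j$. Applying fact 1 to the $k$-subsets that avoid $j$ gives the orthogonal decomposition
$$\operatorname{range}(T_j)=\mathcal H_0\oplus\mathcal H_1^1\oplus\bigoplus_{d=1}^{\min(k,n-1-k)}\mathcal U_d,\qquad \mathcal U_d=(1-x_j)\mathcal H_d^0.\tag{C.2}$$
The space $\mathcal U_d$ has shape $(n-1-d,d)$, so it lies in $\mathcal H_d^0\oplus\mathcal H_{d+1}^1$.

Multiplication by $1-x_j$, compressed to $\mathcal H_d^0$, is scalar by irreducibility. To evaluate the scalar, take a spanning product $f$. Its square indicates that $S$ contains exactly one point from each of $d$ pairs. Given this event, $j\in S$ with probability
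$$q_d=\frac{k-d}{n-2d}.$$
The scalar is therefore $1-q_d$.

For any $f\in\mathcal H_d^0$, the function $(1-x_j)f$ thus has squared norm $(1-q_d)\|f\|^2$, and its projection onto $\mathcal H_d^0$ is $(1-q_d)f$. Consequently, every unit vector in $\mathcal U_d$ has squared norm $1-q_d$ in $\mathcal H_d^0$ and $q_d$ in $\mathcal H_{d+1}^1$. For $d\le D\le m/2$, we have $q_d\ge m/(2n)=2\lambda$.

Put $\omega_d=2^{1-d}$ for $1\le d\le D$, and $\omega_d=0$ otherwise. Let $W$ act as $\omega_d$ on $\mathcal H_d$, and define
$$W_j=R_{j,1}+\sum_{d\ge2}\omega_{d-1}R_{j,d}.$$
The operators $W$ and $W_j$ are positive semidefinite and commute. By (C.1),
$$\sum_jQ_j\preceq2W,\qquad\sum_jW_j\preceq4DW+4(D+1)2^{-D}I.\tag{C.3}$$

We also claim that
$$T_j\,e^{\lambda W-W_j}\,T_j\preceq I.\tag{C.4}$$
The exponential acts as $1$ on $\mathcal H_0$ and as $e^{\lambda-1}\le1$ on $\mathcal H_1^1$. It commutes with the stabilizer of $j$, and the spaces $\mathcal U_d$ have distinct nontrivial shapes. So there are no cross terms between the summands in (C.2).

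On a unit vector in $\mathcal U_d$, its quadratic form is
$$(1-q_d)e^{\lambda\omega_d}+q_de^{\lambda\omega_{d+1}-\omega_d}
\le e^{\lambda\omega_d}\big(1-q_d(1-e^{-\omega_d})\big)
\le e^{\omega_d(\lambda-q_d/2)}\le1 .$$
Here we used $\omega_{d+1}\le\omega_d$, the inequality $1-e^{-x}\ge x/2$ on $[0,1]$, and the fact that either $\omega_d=0$ or $q_d\ge2\lambda$. This proves (C.4).

### C.2 All bags

Let a superscript $(b)$ denote action on the $b$th tensor factor, and put
$$\Phi=\sum_bW^{(b)},\qquad\Phi_j=\sum_bW_j^{(b)},\qquad\mathbf T_j=\bigotimes_bT_j .$$
Each $\Phi_j$ commutes with $\Phi$. The definition of $\Pi_j$ gives $\Pi_j\preceq\mathbf T_j$ and $\Pi_j\preceq\sum_bQ_j^{(b)}$. Since $2^D\ge B$, (C.3) and (C.4) imply
$$\sum_j\Pi_j\preceq2\Phi,\qquad
\sum_j\Phi_j\preceq4D\Phi+8DI,\qquad
\big\|\mathbf T_j\,e^{(\lambda\Phi-\Phi_j)/2}\big\|\le1.\tag{C.5}$$

Let $\|F\|=1$ and $\phi=2\log n/\lambda\ge2$. For each $j$, use the joint spectral decomposition of $\Phi$ and $\Phi_j$ to write $F=F^0+F_j^++F_j^-$. The three parts correspond respectively to
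$$\{\Phi<\phi\},\qquad\{\Phi\ge\phi,\ \Phi_j\ge\lambda\Phi/2\},\qquad\{\Phi\ge\phi,\ \Phi_j<\lambda\Phi/2\}.$$

The first part does not depend on $j$, so the first inequality in (C.5) gives
$$\sum_j\|\Pi_jF^0\|^2\le2\phi .$$

For the second part, put $G=F-F^0$. On the subspace $\{\Phi\ge\phi\}$, the second inequality in (C.5) gives $\sum_j\Phi_j\preceq8D\Phi$. Therefore
$$\sum_j\|F_j^+\|^2\le\frac2\lambda\sum_j\big\langle G,\Phi^{-1}\Phi_jG\big\rangle\le\frac{16D}\lambda .$$

On the third subspace, $\lambda\Phi-\Phi_j\ge\lambda\phi/2=\log n$. The last inequality in (C.5) then gives
$$\|\Pi_jF_j^-\|^2\le\|\mathbf T_jF_j^-\|^2\le\big\|e^{-(\lambda\Phi-\Phi_j)/2}F_j^-\big\|^2\le\frac1n .$$

Combining the three bounds and using $D\le\log_2(2B)$, we obtain
$$\sum_j\|\Pi_jF\|^2\le3\Big(2\phi+\frac{16D}\lambda+1\Big)
=\frac nm\,(48\log n+192D)+3\le\frac{300\,n}m\log(2nB).\qquad∎$$
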